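# A short convergence proof for the residual method for separable systems and the matrix p-th root

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Abreu and Raydan proved that the spectral residual method converges locally for continuously differentiable systems whose variables separate and whose derivatives at the solution are positive. They deduced its local convergence to the symmetric positive definite (SPD) p-th root of an SPD matrix. We give a short, self-contained proof of both results. It rests on one inequality: in a suitably weighted Euclidean norm, each residual is at most a fixed fraction of the larger of the two preceding ones. No induction over the components and no comparison with a quadratic model is needed. For each fixed nonzero initial slope, the proof gives local R-linear convergence, and the initial matrix need not be symmetric or commute with the given one. It also gives global convergence for separable systems in which the difference quotients of each equation are positive and vary by at most a fixed factor smaller than two.

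**Key words:** Residual methods, Barzilai-Borwein step length, p-th roots of matrices, weighted norms.

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be SPD, let $p\ge2$ be an integer, and consider the equation

$$F(X)=X^p-A=0. \tag{1}$$

We denote its SPD solution by $X_r$; see [7] for background and applications. To compute $X_r$ using only matrix products, De Abreu and Raydan [6] applied the residual method of [8, 9], whose step length is that of Barzilai and Borwein [2]. The method makes sense in any Euclidean space. For matrices the inner product is $\langle X,Y\rangle=\operatorname{trace}(X^TY)$.

**Algorithm 1** Residual algorithm for $F(x)=0$

1. Choose $x_0$ and a real number $\alpha_0\neq0$.
2. For $k=0,1,\dots$, while $F(x_k)\ne0$:
   - $x_{k+1}=x_k-F(x_k)/\alpha_k$
   - $S_k=x_{k+1}-x_k$ and $Y_k=F(x_{k+1})-F(x_k)$
   - $\alpha_{k+1}=\langle S_k,Y_k\rangle/\langle S_k,S_k\rangle$

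We call $\alpha_k$ the *slope* and $R_k=F(x_k)$ the *residual*, and write $\|\cdot\|$ for the Euclidean norm. If some residual vanishes, we continue the sequence $\{x_k\}$ as a constant. The estimates below are trivial from that index on, so the proofs only consider steps with $R_k\neq0$.

The central result of [6], Theorem 1 there, is that Algorithm 1 converges locally when the variables separate and the derivatives at the solution are positive. The difficulty is that $\|R_k\|$ need not decrease. The proof in [6] adapts Raydan's argument for quadratics [11]. It orders the equations by slope and proceeds by induction over them. At each stage it shows by contradiction that a subsequence of the next residual component tends to zero, and then it bounds the excursions of that component.

For quadratics, Dai and Liao [5] made this induction quantitative. Li and Sun [10] gave the shortest version of it that we know, based on two modes for each component and a minimal counterexample. Nonlinear problems have been treated by adding a comparison with the iterates for a quadratic model [1, 4, 5]. Yang and Yuan [12] recently found the sharp rate by ergodic methods, and carried it over by such a comparison to strictly differentiable gradients, a setting that includes separable systems. They also gave two further proofs for quadratics. One combines a Lyapunov function with an induction over the faces of a simplex and compactness [13]. The other uses compactness and takes Raydan's theorem as an input [14].

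Our proof treats all the components at once and works directly on the nonlinear iteration. We construct a norm $\|\cdot\|_*$ and a number $q<1$ for which

$$\|R_{k+1}\|_*\le q\max\{\|R_k\|_*,\|R_{k-1}\|_*\},\qquad k\ge1. \tag{2}$$

Several ingredients are borrowed. The identities (4) below are in [6]. The observation that a component contracts unless its own slope is large compared with $\alpha_k$ goes back to [11]. Rapidly decreasing weights are familiar from the proof that a matrix of spectral radius less than one is a contraction in some norm, and localization by modifying a map far from the solution is standard. The step that we have not found in earlier work is to take as weights a large negative power of the slopes, so that convexity does the work of the induction.

Section 2 contains the whole proof of the separable theorem. In Section 3 we treat the matrix p-th root, in Section 4 we record some other consequences, and Section 5 contains final remarks.

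## 2 A short analysis for problems whose variables separate

Let $F(t_1,\dots,t_n)=(f_1(t_1),\dots,f_n(t_n))^T$ and $F(r)=0$. We suppose at first that each $f_i$ is defined on $\mathbb R$, and that there are numbers $\lambda_i>0$ and $c\in[1,2)$ such that

$$\lambda_i\le\frac{f_i(s)-f_i(t)}{s-t}\le c\lambda_i\qquad\text{for all } s\ne t \text{ and all } i. \tag{3}$$

The local theorem will follow from this case. Put

$$m=\min_i\lambda_i,\qquad L=c\max_i\lambda_i,\qquad G=1+\frac{L}{\min\{m,|\alpha_0|\}}.$$

By (3), the components of $Y_k$ are $Y_{i,k}=\sigma_{i,k}S_{i,k}$ for some $\sigma_{i,k}\in[\lambda_i,c\lambda_i]$. Since $S_k=-R_k/\alpha_k$, we have

$$R_{i,k+1}=\Big(1-\frac{\sigma_{i,k}}{\alpha_k}\Big)R_{i,k},\qquad \alpha_{k+1}=\frac{\sum_i\sigma_{i,k}R_{i,k}^2}{\|R_k\|^2}. \tag{4}$$

Hence the algorithm is well defined, and for $k\ge0$

$$m\le\alpha_{k+1}\le L,\qquad \sum_i\lambda_iR_{i,k}^2\le\alpha_{k+1}\|R_k\|^2,\qquad \|R_{k+1}\|\le G\|R_k\|. \tag{5}$$

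We now define the norm. Fix $\beta$ with $1<\beta<2/c$, and let $\theta=\max\{1-m/L,\ \beta c-1\}$, so that $0<\theta<1$. Take a positive integer $N$ large enough that

$$q:=\big(\theta^2+G^4\beta^{-N}\big)^{1/2}<1,\qquad\text{and set}\qquad \|v\|_*^2=\sum_i\lambda_i^{-N}v_i^2 .$$

**Lemma 1** *Let $u,v\in\mathbb R^n$, $\alpha\in[m,L]$ and $\sigma_i\in[\lambda_i,c\lambda_i]$, and define $w$ by $w_i=(1-\sigma_i/\alpha)v_i$. If*

$$\sum_i\lambda_iu_i^2\le\alpha\|u\|^2\qquad\text{and}\qquad\|w\|\le G^2\|u\|,$$

*then $\|w\|_*\le q\max\{\|u\|_*,\|v\|_*\}$.*

**Proof.** If $\lambda_i\le\beta\alpha$, then $m/L\le\sigma_i/\alpha\le\beta c$, and so $|w_i|\le\theta|v_i|$. For every other index, $\lambda_i^{-N}\le(\beta\alpha)^{-N}$. Therefore

$$\|w\|_*^2\le\theta^2\|v\|_*^2+(\beta\alpha)^{-N}\|w\|^2\le\theta^2\|v\|_*^2+G^4\beta^{-N}\,\alpha^{-N}\|u\|^2 .$$

The convex function $t\mapsto t^{-N}$ lies above its tangent at $\alpha$, which gives

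$$\|u\|_*^2\ge\sum_i\big(\alpha^{-N}+N\alpha^{-N-1}(\alpha-\lambda_i)\big)u_i^2\ge\alpha^{-N}\|u\|^2 .$$

Thus $\|w\|_*^2\le\theta^2\|v\|_*^2+G^4\beta^{-N}\|u\|_*^2$, and the result follows from the definition of $q$. $\square$

**Theorem 1** *Suppose that $F(r)=0$ and that (3) holds with $c<2$. For every $x_0\in\mathbb R^n$ and every $\alpha_0\ne0$, the iterates of Algorithm 1 satisfy*

$$\|x_k-r\|\le C\,q^{\lfloor k/2\rfloor}\|x_0-r\|,\qquad C=G\,(L/m)^{1+N/2}. \tag{6}$$

**Proof.** Let $k\ge1$. By (4) and (5), Lemma 1 applies with $\alpha=\alpha_k$ and $(u,v,w)=(R_{k-1},R_k,R_{k+1})$. This proves (2), and so

$$\|R_k\|_*\le q^{\lfloor k/2\rfloor}\max\{\|R_0\|_*,\|R_1\|_*\}\qquad\text{for all }k\ge0 .$$

To obtain (6), use $\|R_1\|\le G\|R_0\|$ together with

$$L^{-N/2}\|v\|\le\|v\|_*\le m^{-N/2}\|v\|,\qquad m\|x-r\|\le\|F(x)\|\le L\|x-r\|. \tag{7}$$

The first pair of inequalities comes from the definition of the norm, and the second from (3). $\square$

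The next statement is Theorem 1 of [6], with a rate added.

**Theorem 2** *Let $F$ have separate variables and be continuously differentiable near $r$, with $F(r)=0$ and $f_i'(r_i)>0$ for all $i$. Fix $\alpha_0\ne0$. If $x_0$ is sufficiently close to $r$, then Algorithm 1 is well defined and $\{x_k\}$ converges R-linearly to $r$.*

**Proof.** Take $\lambda_i=\frac45f_i'(r_i)$ and $c=\frac32$. Choose $\delta>0$ such that $\lambda_i\le f_i'\le c\lambda_i$ on $[r_i-\delta,r_i+\delta]$ for every $i$. Outside this interval, replace $f_i$ by its tangent lines at the two endpoints. By the mean value theorem the modified system satisfies (3), so its iterates satisfy (6). If $\|x_0-r\|\le\delta/C$, they all lie within distance $\delta$ of $r$, where the two systems agree. Hence they are also the iterates for the original system. $\square$

The case in which all the derivatives are negative follows on replacing $(F,\alpha_0)$ by $(-F,-\alpha_0)$, which does not change the iterates.

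Our neighborhood depends on $\alpha_0$ only through a lower bound for $|\alpha_0|$, and some dependence is unavoidable. For $f(t)=t^2-1$ and any $x_0\ne1$ near $r=1$, the choice $\alpha_0=x_0-1$ gives $x_1=-1$.

## 3 Analysis for the matrix p-th root

Suppose first that $X_0$ is symmetric and commutes with $A$. Then some orthogonal $Q$ makes both $Q^TX_0Q$ and $Q^TAQ=\operatorname{diag}(a_i)$ diagonal. The linear isometry $X\mapsto Q^TXQ$ carries Algorithm 1 for (1) to Algorithm 1 for the equations $z_i^p-a_i=0$, with the same slopes. These equations have positive derivatives at $z_i=a_i^{1/p}$, so Theorem 2 gives local convergence to $X_r$. This is the reduction used in [6].

The reduction can be avoided. Since (2) is a contraction in a fixed norm, it survives small perturbations that couple the variables.

**Theorem 3** *Let $F$ be continuously differentiable near a point $r$ of a finite-dimensional Euclidean space, with values in the same space. Suppose that $F(r)=0$ and that $H=F'(r)$ is self-adjoint and positive definite. Fix $\alpha_0\ne0$. If $x_0$ is sufficiently close to $r$, then Algorithm 1 is well defined and $\{x_k\}$ converges R-linearly to $r$.*

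**Proof.** Use orthonormal coordinates in which $H=\operatorname{diag}(\sigma_i)$. Take $\lambda_i=\frac45\sigma_i$ and $c=\frac32$, and define $m,L,G,q,C$ and $\|\cdot\|_*$ as in Section 2. Fix $\bar q\in(q,1)$. Choose a closed ball $B$ of radius $\delta$ about $r$ on which, in the induced operator norms,

$$\|F'(x)-H\|\le m/4,\qquad\|F'(x)-H\|_*\le(\bar q-q)m .$$

For $x,y\in B$ we have $F(y)-F(x)=J(y-x)$, where $J$ is the average of $F'$ over the segment from $x$ to $y$. The operator $J$ obeys the same two bounds. The first of them gives $\|J\|\le L$ and $\langle v,Jv\rangle\ge\sum_i\lambda_iv_i^2$. In particular, (7) holds for $x\in B$.

Suppose that $x_0,\dots,x_k\in B$. For $j<k$, let $J_j$ be the average for the segment from $x_j$ to $x_{j+1}$. Then

$$R_{j+1}=(I-J_j/\alpha_j)R_j,\qquad\alpha_{j+1}=\langle R_j,J_jR_j\rangle/\|R_j\|^2,$$

so (5) holds at these indices. For $1\le j<k$, the vector $w=(I-H/\alpha_j)R_j$ satisfies $\|w\|\le G\|R_j\|\le G^2\|R_{j-1}\|$. Lemma 1, with $u=R_{j-1}$ and $v=R_j$, now yields

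$$\|R_{j+1}\|_*\le\|w\|_*+\frac{\|(H-J_j)R_j\|_*}{\alpha_j}\le\bar q\max\{\|R_j\|_*,\|R_{j-1}\|_*\}.$$

As in Theorem 1, it follows that $\|x_k-r\|\le C\bar q^{\lfloor k/2\rfloor}\|x_0-r\|$. Moreover,

$$\|x_{k+1}-r\|\le\|x_k-r\|+\|R_k\|/|\alpha_k|\le G\|x_k-r\|\le GC\|x_0-r\|.$$

Hence, if $\|x_0-r\|\le\delta/(GC)$, all the iterates stay in $B$ and the estimate holds for every $k$. $\square$

The following result contains Theorem 3 of [6], where $X_0$ is required to commute with $A$.

**Theorem 4** *Let $A$ be SPD and fix $\alpha_0\neq0$. For every $X_0\in\mathbb R^{n\times n}$ sufficiently close to $X_r$, Algorithm 1 applied to (1) is well defined and converges R-linearly to $X_r$.*

**Proof.** Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $X_r$, with eigenvalues $z_i>0$. The derivative of $F$ at $X_r$ is

$$E\mapsto\sum_{j=0}^{p-1}X_r^{\,j}EX_r^{\,p-1-j}.$$

The matrices $e_ie_l^T$ form an orthonormal basis of $\mathbb R^{n\times n}$. They are eigenvectors of this map, with eigenvalues $\sum_{j=0}^{p-1}z_i^jz_l^{p-1-j}>0$. So the derivative is self-adjoint and positive definite, and Theorem 3 applies. $\square$

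## 4 Some related problems

Theorem 1 places no restriction on the spread of the numbers $\lambda_i$. For example, the system

$$a_i\big(t_i+\tfrac14\sin t_i\big)=d_i,\qquad 1\le i\le n,$$

satisfies (3) with $c=5/3$ for arbitrary $a_i>0$. Algorithm 1 therefore solves it from every starting point, with no line search. Some restriction on $c$ is necessary, because the method can fail to converge for strongly convex functions of one variable [3]. We do not know whether $2$ is the best bound.

A linear system $Hx=d$ with $H$ SPD satisfies (3) with $c=1$ in an orthonormal eigenbasis. Thus Theorem 1 contains the global R-linear convergence known from [5, 11], with explicit constants that do not depend on the dimension. Let $\kappa=L/m$ be the condition number and take $\alpha_0\in[m,L]$, so that $G=1+\kappa$. With $\beta=3/2$ we have $\theta^2\le1-1/(2\kappa)$, and the choice

$$N=\Big\lceil\frac{\log\big(4\kappa(1+\kappa)^4\big)}{\log(3/2)}\Big\rceil$$

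gives $q^2\le1-1/(4\kappa)$. By (6), the error is reduced by a factor $\tau\in(0,1)$ within

$$O\big(\kappa\log^2(2\kappa)+\kappa\log(1/\tau)\big)$$

iterations. The same bound holds for the equation $AX=I$ with $A$ SPD, since $X\mapsto AX$ is self-adjoint and has the same eigenvalues as $A$.

## 5 Final remarks

The nonmonotonicity of the residual method is handled here by one split of a sum and one tangent line. The components that may grow at step $k$ have slopes well above $\alpha_k$, and hence very small weights. Convexity shows that the residual which produced $\alpha_k$ has weighted norm large enough to absorb them.

The argument uses the slopes only through (5). Therefore Theorems 1 and 2 also hold for the second Barzilai-Borwein choice $\alpha_{k+1}=\langle Y_k,Y_k\rangle/\langle S_k,Y_k\rangle$. Indeed, under (3) this number is a weighted average of the $\sigma_{i,k}$, and by the Cauchy-Schwarz inequality it is at least the slope in (4).

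We have not tried to optimize the constants. The rate in (6) is not the sharp one for linear systems, for which we refer to [12]. Our results concern the pure method, and we make no claim about the globalized variant in [6].
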